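\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Herm}{\mathbb{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}

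\title{On LMI multipliers for real sectorial and\\ real norm-bounded perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a complex full block, the small gain and small phase conditions are linear matrix inequalities (LMIs) in a multiplier taken from a fixed class. We ask whether such a class exists for a real $n\times n$ block, bounded in gain or in phase, and obtain opposite answers for stability and for performance. For stability, we give an explicit cone of multipliers, defined by LMIs of order $O(n^2)$ that do not involve the plant. It yields exact LMI characterizations of the real angular stability radius of every sectorial matrix with phases in $(-\pi,\pi)$, and of the real stability radius of every complex square matrix. For performance, we prove that if $n\ge5$, then no LMI-representable class of multipliers, of any size, approximates the worst-case gain within any constant factor. More precisely, for every such class and all $1<\gamma<K$ there is a plant whose worst-case gain is at most $1$ under real perturbations and equals $K$ under complex perturbations, and for which the class certifies no bound below $\gamma$. We also derive versions of the stability test and of the impossibility result for stable real-rational systems.
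\end{abstract}

\tableofcontents

\section{Introduction}

Let $M\in\C^{n\times n}$. A stability radius measures how large a perturbation $\Delta$ must be before $I+M\Delta$ can become singular. When $M$ is a frequency response and $\Delta$ collects physical parameters, $M$ is complex while $\Delta$ is real. If size is measured by the largest singular value, this gives the real stability radius $\rho_\R(M)$, for which Qiu, Bernhardsson, Rantzer, Davison, Young, and Doyle \cite{Qiu1995} proved that
\begin{equation}\label{eq:qiu}
 \rho_\R(M)^{-1}=\inf_{t\in(0,1]}\sigma_2\left(\begin{bmatrix}\Rea M&-t\Ima M\\ t^{-1}\Ima M&\Rea M\end{bmatrix}\right).
\end{equation}
If size is measured by the largest phase, in the sense of \cite{Wang2020}, it gives the real angular stability radius $\theta_\R(M)$ of Khong, Mao, Qiu, and Ringh \cite{KMQR}. They computed it for diagonal and for complex symmetric sectorial matrices with phases in $(-\pi/2,\pi)$, where it depends on the two largest phases. They asked what happens for other matrices and for dynamical systems.

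For complex perturbations, the step from matrices to systems is made with \emph{multipliers}, that is, Hermitian forms that are nonnegative on the graph of every admissible $\Delta$ \cite{MegretskiRantzer,IwasakiHara,Scherer2001}. Multipliers for different blocks can be added, they can be combined with a performance specification, and the search for one is a semidefinite program as soon as they are drawn from a class described by linear matrix inequalities (LMIs). A class is called lossless if it certifies every robustly stable loop. Lossless LMI classes are known for a complex full block \cite{PackardDoyle}, for a complex phase-bounded block \cite{Wang2020,Ringh}, and for a repeated real scalar \cite{FanTitsDoyle,Meinsma}. For a real full block, \eqref{eq:qiu} does not provide such a class, since it involves a \emph{second} singular value. There are general relaxation hierarchies that are asymptotically exact \cite{Parrilo,Scherer2005,SchererHol}, but the level that their convergence theorems require depends on the plant. To our knowledge, it has not been known whether one fixed LMI class suffices for a real full block, either in gain or in phase.

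In this paper we answer this question for both kinds of block, and the answer depends on what is to be certified.
\begin{enumerate}[label=(\roman*)]
\item \emph{For stability, one fixed class suffices} (Theorem~\ref{thm:stab}). It is obtained by applying the S-procedure to Hermitian matrices in place of vectors. The test is exact for every $M$ in the norm-bounded case, and for every sectorial $M$ with phases in $(-\pi,\pi)$ in the angular case. No symmetry of $M$ is needed.
\item \emph{For performance, no fixed class is accurate to within any factor} when $n\ge5$ (Theorem~\ref{thm:perf}). Every LMI-representable class has plants on which it gains almost nothing from the fact that $\Delta$ is real, although this fact reduces the true worst-case gain by as large a factor as we please.
\end{enumerate}

\begin{remark}
Convex semialgebraic sets without an LMI representation were first found by Scheiderer \cite{Scheiderer}, and Fawzi \cite{Fawzi} gave an elementary form of the method and applied it to separable quantum states. We use their method in the proof of (ii). Those results exclude exact representations, whereas (ii) also excludes every constant-factor approximation of the worst-case gain. Obstructions to LMI formulations of design problems, such as robust state feedback, are studied in \cite{Obstructions}. The problem considered here is one of analysis and is already convex.
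\end{remark}

The paper is organized as follows. Section~\ref{sec:background} fixes the perturbation classes, defines the multiplier tests, and describes the vectors that witness a loss of rank. Section~\ref{sec:main} states the two theorems and their consequences for radii and for systems. The theorems are proved in Sections~\ref{sec:proof-stab} and~\ref{sec:proof-perf}, and Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app:system} realizes the plants in (ii) as frequency responses of stable real-rational systems.

\section{Background, problem formulation, and witness vectors}\label{sec:background}

\paragraph{Notation}
The letter $\F$ stands for $\R$ or $\C$. We write $A^T$, $\overline A$, $A^*$, and $A^\dagger$ for the transpose, conjugate, conjugate transpose, and Moore--Penrose inverse of a matrix, and $A\oplus B$ for the block diagonal matrix with possibly rectangular blocks $A$ and $B$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The Hermitian $k\times k$ matrices form a real vector space $\Herm_k$ of dimension $k^2$. A vector $w\in\C^{2n}$ is split as $w=(z,v)$ with $z,v\in\C^n$, and the graph of $\Delta$ is $\{(z,\Delta z):z\in\C^n\}$. Finally, $\RH$ denotes the proper real-rational matrix functions without poles in $\Rea s\ge0$.

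\subsection{Sectorial and norm-bounded perturbations}

The numerical range $W(A)=\{z^*Az:z\in\C^n,\ \|z\|=1\}$ is compact and convex. If it does not contain $0$, then $A$ is called sectorial, and the angles of the two supporting rays of $W(A)$ are its largest and smallest phases, $\phi_1(A)$ and $\phi_n(A)$ \cite{Wang2020}. In particular, $M$ is sectorial with phases in $(-\pi,\pi)$ if and only if
\begin{equation}\label{eq:admissible}
 W(M)\cap(-\infty,0]=\emptyset .
\end{equation}
The two radii from the introduction are
\begin{align*}
 \theta_\R(M)&=\inf\{\phi_1(\Delta):\Delta\in\R^{n\times n},\ \Delta+\Delta^T\succ0,\ \det(I+M\Delta)=0\},\\
 \rho_\R(M)&=\inf\{\|\Delta\|:\Delta\in\R^{n\times n},\ \det(I+M\Delta)=0\},
\end{align*}
with $\inf\emptyset=\infty$. For the matrices $\Delta$ in the first line, $\phi_n(\Delta)=-\phi_1(\Delta)$.

We treat two cases in parallel. Each consists of a perturbation class $\cD_\F\subset\F^{n\times n}$ and a matrix $\Pi\in\Herm_{2n}$.
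\begin{description}
\item[The angular case.] Fix $0<\alpha<\pi/2$. Then $\cD_\F$ is the set of sectorial matrices with phases in $[-\alpha,\alpha]$, and
\[
 \Pi=\frac12\begin{bmatrix}0&(1+\ii\cot\alpha)I\\(1-\ii\cot\alpha)I&0\end{bmatrix}.
\]
We call $M\in\C^{n\times n}$ \emph{admissible} if it satisfies \eqref{eq:admissible}.
\item[The norm-bounded case.] Here $\cD_\F=\{\Delta:\|\Delta\|\le1\}$ and $\Pi=I\oplus(-I)$. Every $M\in\C^{n\times n}$ is called \emph{admissible}.
\end{description}
In both cases, $w^*\Pi w\ge0$ and $w^*\overline\Pi w\ge0$ on the graph of every $\Delta\in\cD_\C$. A statement that names neither case is made for both.

\subsection{Multipliers and problem formulation}

A matrix $\Theta\in\Herm_{2n}$ is a \emph{multiplier} if $w^*\Theta w\ge0$ on the graph of every $\Delta\in\cD_\R$. If some multiplier satisfies
\begin{equation}\label{eq:stab-test}
 E_M^*\Theta E_M\prec0,\qquad\text{where}\quad E_M:=\begin{bmatrix}-M\\ I\end{bmatrix},
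\end{equation}
then $I+M\Delta$ is nonsingular for all $\Delta\in\cD_\R$. Indeed, a nonzero vector $z$ in the kernel would give a nonzero vector $(z,\Delta z)=E_M\Delta z$ on which the form is both nonnegative and negative.

For performance, we add a disturbance $d$ and an error $e$, and describe the plant by a complex matrix $T$:
\begin{equation}\label{eq:plant}
 \begin{bmatrix}z\\ e\end{bmatrix}=T\begin{bmatrix}v\\ d\end{bmatrix},\qquad
 T=\begin{bmatrix}-M&T_{12}\\ T_{21}&T_{22}\end{bmatrix}.
\end{equation}
Closing the loop by $v=\Delta z$ gives the worst-case gain
\[
 \gamma_\F(T):=\sup_{\Delta\in\cD_\F}\|T_{22}+T_{21}\Delta(I+M\Delta)^{-1}T_{12}\|,
\]
which is taken to be $\infty$ if $I+M\Delta$ is singular for some $\Delta\in\cD_\F$. Given a set $\cL$ of multipliers, the standard performance test \cite{MegretskiRantzer,Scherer2001} looks for $\Theta\in\cL$ and $\tau\ge0$ such that
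\begin{equation}\label{eq:perf-test}
 \tau\,w^*\Theta w+\|e\|^2\le\gamma^2\|d\|^2\qquad\text{for all }v,d,
\end{equation}
where $w=(z,v)$ and $e$ are given by \eqref{eq:plant}. Let $\widehat\gamma(T;\cL)$ be the infimum of all $\gamma>0$ for which this is possible. If $I+M\Delta$ is nonsingular on $\cD_\R$, then $\gamma_\R(T)\le\widehat\gamma(T;\cL)$. Asking for strict inequality in \eqref{eq:perf-test}, or for $\tau=1$, can only increase $\widehat\gamma$.

A subset of a finite-dimensional real vector space is \emph{LMI-representable}, or a spectrahedral shadow, if it is an affine image of a set $\{\xi\in\R^k:L(\xi)\succeq0\}$, where $L$ is an affine function with real symmetric matrix values. There is no bound on $k$ or on the order of $L$. Auxiliary variables, linear equations, Hermitian LMIs, and strict LMIs are all covered by this definition.

We can now state the two questions. Is there an LMI-representable set $\cL$ of multipliers, depending only on $\cD_\R$, for which \eqref{eq:stab-test} is also necessary for nonsingularity? Is there one for which $\widehat\gamma(T;\cL)$ is at most a constant times $\gamma_\R(T)$?

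\subsection{Witness vectors}

The graph of a real matrix contains $\overline w$ whenever it contains $w$. As in \cite{Qiu1995} and \cite[Sec.~4.2]{KMQR}, we therefore compress to the span of these two vectors. Put
\begin{equation}\label{eq:Gamma}
 \Gamma(w):=\begin{bmatrix}w&\overline w\end{bmatrix}^*\Pi\begin{bmatrix}w&\overline w\end{bmatrix}
 =\begin{bmatrix}q(w)-r(w)&\overline{b(w)}\\ b(w)&q(w)+r(w)\end{bmatrix},
\end{equation}
where
\[
\begin{array}{llll}
 q=\Rea z^*v, & r=\cot\alpha\,\Ima z^*v,\quad & b=z^Tv & \text{in the angular case},\\[1mm]
 q=\|z\|^2-\|v\|^2,\quad & r=0, & b=z^Tz-v^Tv\quad & \text{in the norm-bounded case}.
\end{array}
\]
The set of \emph{witness vectors} is the closed cone
\[
 \cW:=\{w\in\C^{2n}:\Gamma(w)\succeq0\}=\Big\{w\in\C^{2n}:q\ge\sqrt{r^2+|b|^2}\Big\}.
\]
It is invariant under conjugation and contains the graph of every $\Delta\in\cD_\R$.

\begin{proposition}[Loss of rank and witness vectors]\label{prop:witness}
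Let $M$ be admissible. Then $\det(I+M\Delta)=0$ for some $\Delta\in\cD_\R$ if and only if $E_Mv\in\cW$ for some $v\ne0$.
\end{proposition}

\begin{proof}
If $(I+M\Delta)z=0$ with $z\ne0$, then $v=\Delta z\neq0$ and $E_Mv=(z,\Delta z)\in\cW$.

Conversely, let $w=(z,v)=E_Mv\in\cW$ with $v\ne0$. It suffices to find $\Delta\in\cD_\R$ with $\Delta z=v$, since then $z\ne0$ and $(I+M\Delta)z=0$. Put $Z=[\Rea z\ \ \Ima z]$ and $V=[\Rea v\ \ \Ima v]$. The span of $w$ and $\overline w$ is $\{(Z\xi,V\xi):\xi\in\C^2\}$. On this span $q-r\ge0$, and by conjugation also $q+r\ge0$. In the norm-bounded case this says that $\|V\xi\|\le\|Z\xi\|$, so we can take $\Delta=VZ^\dagger$.

In the angular case it says that $A:=Z^TV$ satisfies $|\Ima\xi^*A\xi|\le\tan\alpha\,\Rea\xi^*A\xi$ for all $\xi\in\C^2$. By \eqref{eq:admissible}, $z^*v=-\overline{v^*Mv}$ is not in $[0,\infty)$. Since $q(w)\ge0$, we get $r(w)\ne0$, and hence $q(w)>|b(w)|$. For a real unit vector $\xi$ and $\lambda=\xi_1-\ii\xi_2$,
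\[
 \xi^TA\xi=\Rea(\lambda z)^T\Rea(\lambda v)=\tfrac12\big(q(w)+\Rea(\lambda^2b(w))\big)>0 ,
\]
so $A+A^T\succ0$. Define the real matrix
\[
 \Delta:=VA^{-T}V^T+(I-ZZ^\dagger).
\]
Then $\Delta Z=V$. For $y\in\C^n$ and $\xi:=A^{-T}V^Ty$, we have $y^*\Delta y=\xi^*A\xi+\|(I-ZZ^\dagger)y\|^2$, which lies in the closed sector of half-angle $\alpha$. It vanishes only if $\xi=0$ and $y=Z\eta$ for some $\eta$, and then $\eta=\xi=0$. Thus $\Delta\in\cD_\R$.
\end{proof}

The ordinary S-procedure cannot use the off-diagonal entry of $\Gamma$. Suppose that $w^*\Theta w\ge\tr(G\Gamma(w))$ for all $w$ and a constant $2\times2$ weight $G\succeq0$. Averaging over $w$ and $\ii w$ removes $b$ and gives $\Theta\succeq G_{11}\Pi+G_{22}\overline\Pi$. Such a multiplier is valid for all of $\cD_\C$, so it cannot certify more than the complex radius.

\section{Main results}\label{sec:main}

To prevent this averaging, we replace the vector $w$ by a Hermitian matrix, which cannot be multiplied by $\ii$ and remain Hermitian. For $Y\in\C^{2n\times k}$ and $P\in\Herm_{2k}$, define
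\[
 \Psi_P(Y):=\tr\Big(P\begin{bmatrix}Y&\overline Y\end{bmatrix}^*\Pi\begin{bmatrix}Y&\overline Y\end{bmatrix}\Big).
\]
This is linear in $P$ and is a real quadratic form in $Y$. For $k=1$ it is $\Psi_G(w)=\tr(G\Gamma(w))$. For matrices of compatible sizes,
\begin{equation}\label{eq:covariance}
 \Psi_P(YC)=\Psi_{P'}(Y),\qquad P'=(C\oplus\overline C)P(C\oplus\overline C)^*.
\end{equation}
Let $\cQ$ be the set of all $\Theta\in\Herm_{2n}$ for which there exists $P\in\Herm_{4n}$ with
\begin{equation}\label{eq:Q}
 P\succeq0,\qquad \tr(X\Theta X)\ge\Psi_P(X)\quad\text{for all }X\in\Herm_{2n}.
\end{equation}
The second condition says that a quadratic form on a real space of dimension $4n^2$, with coefficients linear in $(\Theta,P)$, is positive semidefinite. Hence $\cQ$ is an LMI-representable convex cone. Its definition does not involve $M$.

\begin{theorem}[Lossless LMI multipliers for stability]\label{thm:stab}
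Every $\Theta\in\cQ$ is a multiplier. Moreover, let $M\in\C^{n\times n}$, and in the angular case assume that $M$ is sectorial with phases in $(-\pi,\pi)$. Then the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\det(I+M\Delta)\ne0$ for all $\Delta\in\cD_\R$.
\item There is $P\in\Herm_{2n}$ with $P\succeq0$ such that $\Psi_P(E_MX)<0$ for all nonzero $X\in\Herm_n$.
\item There is $\Theta\in\cQ$ such that $E_M^*\Theta E_M\prec0$.
\end{enumerate}
In (iii) one can take $\Theta=\lambda N^*N-I$, where $N=[I\ \ M]$ and $\lambda>0$ is sufficiently large.
\end{theorem}

\begin{proof}
The proof is given in Section~\ref{sec:proof-stab}.
\end{proof}

Condition (ii) is a strict LMI of order $n^2$ in one positive semidefinite variable of order $2n$. It determines both radii by bisection.

\begin{corollary}[LMI characterization of the real radii]\label{cor:radii}
Let $M\in\C^{n\times n}$.
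\begin{enumerate}[label=(\alph*)]
\item If $M$ is sectorial with phases in $(-\pi,\pi)$ and $0<\alpha<\pi/2$, then $\theta_\R(M)>\alpha$ if and only if condition (ii) of Theorem~\ref{thm:stab} holds in the angular case.
\item If $\rho>0$, then $\rho_\R(M)>\rho$ if and only if that condition holds for $\rho M$ in the norm-bounded case.
\end{enumerate}
\end{corollary}

\begin{proof}
If the radius exceeds the given level, then (i) holds, and hence so does (ii). Conversely, (ii) implies (i), so by Proposition~\ref{prop:witness} we have $q<\sqrt{r^2+|b|^2}$ at $E_Mv$, respectively at $E_{\rho M}v$, for all unit vectors $v$. By compactness this persists when $\alpha$, respectively $\rho$, is increased slightly. A second application of Proposition~\ref{prop:witness} shows that the radius is strictly larger than the given level.
\end{proof}

\begin{remark}[Several blocks]
For one norm-bounded block, evaluating \eqref{eq:qiu} is cheaper than solving the LMI. The advantage of $\cQ$ is that its elements can be added to multipliers for other blocks, which gives a convex sufficient condition for any block diagonal structure that contains real full blocks. The choices $P=I\oplus0$ and $P=0\oplus I$ show that $\Pi,\overline\Pi\in\cQ$, so this condition is never more conservative than the usual one, which treats such blocks as complex. We do not claim that it is exact for more than one block.
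\end{remark}

Since $\cQ$ is convex and independent of the plant, the theorem passes to systems.

\begin{corollary}[Real small phase and small gain theorems for systems]\label{cor:sys-stab}
Let $M\in\RH$ be $n\times n$. In the angular case, assume that $M(\ii\omega)$ is sectorial with phases in $(-\pi,\pi)$ for all $\omega\in\R\cup\{\infty\}$. Then $(I+M\Delta)^{-1}\in\RH$ for all $\Delta\in\cD_\R$ if and only if there are Hermitian-valued trigonometric polynomials $\Theta(\omega)$ and $P(\omega)$ in the variable $(\ii\omega-1)/(\ii\omega+1)$ that satisfy \eqref{eq:Q} and
\[
 E_{M(\ii\omega)}^*\,\Theta(\omega)\,E_{M(\ii\omega)}\prec0
\]
for all $\omega\in\R\cup\{\infty\}$.
\end{corollary}

\begin{proof}
Suppose that $\Theta$ and $P$ exist, and let $\Delta\in\cD_\R$. Since $t\Delta\in\cD_\R$ for $0<t\le1$, the function $\det(I+tM(\ii\omega)\Delta)$ has no zero for $t\in[0,1]$ and $\omega\in\R\cup\{\infty\}$. Its winding number is therefore independent of $t$, and is zero. By the argument principle, $(I+M\Delta)^{-1}\in\RH$.

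Conversely, robust stability and Theorem~\ref{thm:stab} give a suitable pair $(\Theta,P)$ at each frequency, and the same pair works at nearby frequencies. The pairs satisfying \eqref{eq:Q} form a closed convex cone. A partition of unity on the circle $\R\cup\{\infty\}$ thus produces a continuous solution. Its Fej\'er means take values in the same cone and converge uniformly, so those of high degree satisfy the strict inequality as well.
\end{proof}

For each fixed degree, the search in Corollary~\ref{cor:sys-stab} is a finite semidefinite program by the Kalman--Yakubovich--Popov lemma \cite{Rantzer}. The degree that is needed may depend on $M$.

We now turn to performance. If $M$ is admissible and satisfies (i), then $\widehat\gamma(T;\cQ)$ is finite: take $\Theta=\lambda N^*N-I$, note that $Nw=T_{12}d$, and choose first $\tau$ and then $\gamma$ large in \eqref{eq:perf-test}. One might hope that $\cQ$, or some larger LMI class, also gives the right order of magnitude. The second theorem shows that this is impossible.

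\begin{theorem}[No LMI class approximates the worst-case gain]\label{thm:perf}
Let $n\ge5$, and let $\cL$ be any LMI-representable set of multipliers for $\cD_\R$, in either the angular or the norm-bounded case. For all $1<\gamma<K$, there is a plant $T\in\C^{(n+1)\times2n}$, with $M$ admissible, such that
\[
 \gamma_\R(T)\le1,\qquad \widehat\gamma(T;\cL)\ge\gamma,\qquad \gamma_\C(T)=K.
\]
\end{theorem}

\begin{proof}
The proof is given in Section~\ref{sec:proof-perf}.
\end{proof}

\begin{remark}[Scope of the theorem]
On the plants constructed in the proof, the single multiplier $\Pi$ certifies the bound $K$, and the convex cone of all multipliers certifies the bound $1$. The loss is thus caused by LMI representability, and in particular the cone of all multipliers is not LMI-representable for $n\ge5$. The theorem applies to every fixed level of every semidefinite hierarchy of multiplier classes. It does not apply when the class or the level is chosen after the plant, or to tests that are not of the form \eqref{eq:perf-test}.
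\end{remark}

Allowing the multiplier to depend on frequency does not remove the loss.

\begin{corollary}[Performance of systems]\label{cor:sys-perf}
Let $n\ge5$, let $\cL$ be an LMI-representable set of multipliers for $\cD_\R$, and let $\gamma>1$. There is a plant $T\in\RH$ of size $(n+1)\times2n$ such that, for every $\Delta\in\cD_\R$, the loop is stable and its $\mathcal H_\infty$ norm from $d$ to $e$ is at most $1$, while $\widehat\gamma(T(\ii);\cL)\ge\gamma$. Hence no frequency-dependent multiplier with values in $\cL$ certifies a bound below $\gamma$.
\end{corollary}

\begin{proof}
The proof is given in Appendix~\ref{app:system}.
\end{proof}

\section{Proof of Theorem~\ref{thm:stab}}\label{sec:proof-stab}

The difficult implication is from (i) to (ii). We have seen that a constant weight $G$ cannot make $\Psi_G(E_Mv)$ negative for all $v\ne0$ beyond the complex radius. We show that it can nevertheless be made negative on a real hyperplane $\{v:a^*v\in\R\}$. This is enough, because $v=Xa$ lies in that hyperplane for every Hermitian $X$.

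\begin{remark}
The one real direction that is discarded corresponds to the second singular value in \eqref{eq:qiu}. Lemma~\ref{lem:hs} below is a form of the Hermitian--symmetric inequality behind that formula \cite{Qiu1995,BRQ}; see also \cite{Karow}. We include a short proof. For $X=ww^*$, condition \eqref{eq:Q} becomes a quartic sum-of-squares certificate, of the general kind that Parrilo \cite{Parrilo} used to bound structured singular values. What has to be proved here is that this fixed degree is always sufficient.
\end{remark}

\subsection{Auxiliary results}

In this subsection, $h(v)=v^*Hv$ with $H$ Hermitian, and $b(v)=v^TSv$ with $S$ complex symmetric.

\begin{lemma}[Hermitian--symmetric inequality]\label{lem:hs}
Suppose that $h(v)<|b(v)|$ for all nonzero $v\in\C^n$. Then there are $t\in\C$ with $|t|\le1$ and a nonzero $a\in\C^n$ such that
\[
 h(v)-\Rea\big(t\,b(v)\big)<0\qquad\text{for all }v\ne0\text{ with }a^*v\in\R .
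\]
\end{lemma}

\begin{proof}
Let $3\eta>0$ be the minimum of $|b|-h$ on the unit sphere. Change $S$ by at most $\eta$ in norm to make it invertible. Then add to $H$ the largest multiple of $I$ that preserves $h\le|b|$; this multiple is at least $2\eta I$. A non-strict conclusion for the new pair implies the strict conclusion for the old one. It is therefore enough to prove the non-strict conclusion when $S$ is invertible, $h\le|b|$, and $h(v_0)=|b(v_0)|$ for some $v_0\ne0$. By scaling $v_0$, we may assume that $b(v_0)$ is $1$ or $0$. Put $a:=\overline{Sv_0}\ne0$, so that
\[
 b(v_0+\xi v)=b(v_0)+2\xi\,a^*v+\xi^2b(v).
\]

Suppose that $b(v_0)=1$, and let $a^*v$ be real. For small real $\xi$, the number $b(v_0+\xi v)$ is close to $1$ and has imaginary part $O(\xi^2)$, so its modulus and its real part differ by $O(\xi^4)$. The real quadratic form $f:=h-\Rea b$ thus satisfies $f(v_0)=0$ and $f(v_0+\xi v)\le O(\xi^4)$. It follows that the term linear in $\xi$ vanishes and that $f(v)\le0$. We take $t=1$.

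Suppose that $b(v_0)=0$, so that also $h(v_0)=0$. The first-order terms in $h(v_0+\xi v)\le|b(v_0+\xi v)|$, for small complex $\xi$, give $|v_0^*Hv|\le|a^*v|$ for all $v$. Hence $v_0^*Hv=\overline t\,a^*v$ for some $|t|\le1$. If $a^*v=1$, then $b$ vanishes at $v-\frac12b(v)v_0$, and therefore
\[
 0\ge h\big(v-\tfrac12b(v)v_0\big)=h(v)-\Rea\big(t\,b(v)\big).
\]
Real scaling and continuity extend this to all $v$ with $a^*v\in\R$.
\end{proof}

\begin{lemma}[Components in dimension two]\label{lem:components}
Let $h$ and $b$ be defined on $\C^2$, and let $F:=\{\xi\ne0:h(\xi)\ge|b(\xi)|\}$. If $F$ has more than one path component, then every path component contains a zero of $b$.
\end{lemma}

\begin{proof}
Suppose first that $S$ has rank at most one. Then $|b|$ is a Hermitian form, and in suitable coordinates $h-|b|=\lambda_1|\xi_1|^2+\lambda_2|\xi_2|^2$ with $\lambda_1\ge\lambda_2$. If $\lambda_2\ge0$, then $F=\C^2\setminus\{0\}$. Otherwise, shrinking $\xi_2$ to zero joins each point of $F$ to the punctured complex line $\xi_2=0$. Either way, $F$ has at most one path component.

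If $S$ has rank two, choose coordinates in which
\[
 |b|=2|\xi_1\xi_2|,\qquad h=h_{11}|\xi_1|^2+h_{22}|\xi_2|^2+2h_{12}\Rea(\overline{\xi_1}\xi_2),\qquad h_{12}\ge0 .
\]
Given a point of $F$, turn both coordinates together until $\xi_1\ge0$, and then turn $\xi_2$ to the nonnegative axis along the shorter arc. This does not decrease $h-|b|$. After scaling, we have joined the point within $F$ to some $(\cos\varphi,\sin\varphi)$ with $0\le\varphi\le\pi/2$. At such points, $h-|b|$ is an affine function of $(\cos2\varphi,\sin2\varphi)$. The subset of the unit circle on which an affine function is negative is connected. Removing it from a closed half circle therefore leaves either a connected set or two arcs, each containing an endpoint. The endpoints $\varphi=0$ and $\varphi=\pi/2$ are zeros of $b$.
\end{proof}

\subsection{A weight that is negative on a real hyperplane}

We return to the forms $q,r,b$ in \eqref{eq:Gamma}. Throughout this subsection they are evaluated at $E_Mv$ and regarded as forms in $v\in\C^n$. The next proposition reduces the two Hermitian forms $q$ and $r$ to one, and then applies Lemma~\ref{lem:hs}.

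\begin{proposition}[Negativity on a hyperplane]\label{prop:hyperplane}
Let $M$ be admissible, and suppose that $E_Mv\notin\cW$ for all $v\ne0$. Then there are $G\in\Herm_2$ with $G\succeq0$ and a nonzero $a\in\C^n$ such that
\begin{equation}\label{eq:hyperplane}
 \Psi_G(E_Mv)<0\qquad\text{for all }v\ne0\text{ with }a^*v\in\R .
\end{equation}
\end{proposition}

\begin{proof}
For $\psi\in[-\pi/2,\pi/2]$, put
\[
 F_\psi:=\{v\ne0:\ q(v)-r(v)\sin\psi\ge|b(v)|\cos\psi\}.
\]
We first show that some $F_\psi$ is empty. In the norm-bounded case, $F_0$ is empty by assumption. Consider the angular case, and suppose that every $F_\psi$ is nonempty.

Let $R:=\sqrt{r^2+|b|^2}$. By assumption, $q(v)<R(v)$ for all $v\neq0$. If $v\in F_\psi$, then $R(v)>0$, since $R(v)=0$ would give $0\le q(v)<0$. We can therefore define $\chi(v)\in[-\pi/2,\pi/2]$ by
\[
 r(v)=R(v)\sin\chi(v),\qquad |b(v)|=R(v)\cos\chi(v).
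\]
This angle is continuous where $R>0$ and is unchanged when $v$ is multiplied by a nonzero scalar. For $v\in F_\psi$ we have $R(v)>q(v)\ge R(v)\cos(\chi(v)-\psi)$, so
\begin{equation}\label{eq:chi}
 \chi(v)\ne\psi\qquad\text{for all }v\in F_\psi .
\end{equation}
Let $J_+$ and $J_-$ be the sets of $\psi$ for which some $v\in F_\psi$ has $\chi(v)\ge\psi$ and $\chi(v)\le\psi$, respectively. They are closed, since the set of pairs $(\psi,v)$ with $v\in F_\psi$ and $\|v\|=1$ is compact. They cover $[-\pi/2,\pi/2]$, with $-\pi/2\in J_+$ and $\pi/2\in J_-$. Hence they have a common point $\psi$. By \eqref{eq:chi}, there are $v_\pm\in F_\psi$ with
\begin{equation}\label{eq:two-sides}
 \chi(v_-)<\psi<\chi(v_+).
\end{equation}
In particular, $\cos\psi>0$ and $v_+,v_-$ are linearly independent. Again by \eqref{eq:chi}, the sign of $\chi-\psi$ is constant along paths in $F_\psi$, so no such path joins $v_+$ to $v_-$. Apply Lemma~\ref{lem:components} on their span, to the forms $q-r\sin\psi$ and $b\cos\psi$. It allows us to move $v_+$ and $v_-$ within $F_\psi$ to zeros of $b$, and \eqref{eq:two-sides} is preserved. Then $\chi(v_\pm)=\pm\pi/2$, and so
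\[
 r(v_-)<0<r(v_+),\qquad q(v_\pm)\ge r(v_\pm)\sin\psi .
\]
Normalize $v_\pm$ to unit length. A convex combination of the two points $(q(v_\pm),r(v_\pm))$ has $r=0$ and $q\ge0$. Since $q(v)+\ii\tan\alpha\,r(v)=-\overline{v^*Mv}$ and $W(M)$ is convex, $W(M)$ meets $(-\infty,0]$. This contradicts \eqref{eq:admissible}.

Now fix $\psi$ with $F_\psi=\emptyset$, and apply Lemma~\ref{lem:hs} to $q-r\sin\psi$ and $b\cos\psi$. With the resulting $t$ and $a$, put
\[
 G:=\frac12\begin{bmatrix}1+\sin\psi&-t\cos\psi\\-\overline t\cos\psi&1-\sin\psi\end{bmatrix}\succeq0 .
\]
By \eqref{eq:Gamma}, $\Psi_G(E_Mv)=q-r\sin\psi-\Rea(tb)\cos\psi$, which proves \eqref{eq:hyperplane}.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let $(\Theta,P)$ satisfy \eqref{eq:Q}, and let $w\in\cW$. Take $X=ww^*$ and use \eqref{eq:covariance} with $Y=w$ and $C=w^*$. This gives
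\[
 \|w\|^2\,w^*\Theta w\ge\Psi_P(ww^*)=\tr(G\Gamma(w))\ge0,\qquad G=(w\oplus\overline w)^*P(w\oplus\overline w)\succeq0 .
\]
Hence $\Theta$ is a multiplier, and (iii) implies (i).

Assume (i). Propositions~\ref{prop:witness} and~\ref{prop:hyperplane} give $G$ and $a$ satisfying \eqref{eq:hyperplane}. With $G$ fixed, the set of vectors $a$ that satisfy \eqref{eq:hyperplane} is open, by compactness of the unit sphere. It therefore contains a basis $a_1,\dots,a_n$ of $\C^n$. Put
\[
 P:=\sum_{j=1}^n(a_j\oplus\overline{a_j})\,G\,(a_j\oplus\overline{a_j})^*\succeq0 .
\]
By \eqref{eq:covariance}, $\Psi_P(E_MX)=\sum_j\Psi_G(E_MXa_j)$. If $X$ is Hermitian, then $a_j^*Xa_j$ is real, so the $j$th term is negative unless $Xa_j=0$. If $X\ne0$, then $Xa_j\ne0$ for some $j$. This proves (ii).

Assume (ii). Let $J:=[0\ \ I]^T\in\R^{2n\times n}$ and $P':=(J\oplus J)P(J\oplus J)^T\succeq0$. The kernel of $N=[I\ \ M]$ is the range of $E_M$. Thus every $X\in\Herm_{2n}$ with $NX=0$ has the form $X=E_MX_0E_M^*$ with $X_0\in\Herm_n$. Since $E_M^*J=I$,
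\[
 \Psi_{P'}(X)=\Psi_P(XJ)=\Psi_P(E_MX_0)<0\qquad\text{if }NX=0\text{ and }X\ne0 .
\]
So the quadratic form $-\Psi_{P'}$ on $\Herm_{2n}$ is positive definite on the zero set of the positive semidefinite form $\|NX\|_F^2$. By Finsler's lemma, there are $\mu,\varepsilon>0$ with
\[
 \mu\|NX\|_F^2-\Psi_{P'}(X)\ge\varepsilon\|X\|_F^2\qquad\text{for all }X\in\Herm_{2n}.
\]
For every $\lambda\ge\mu/\varepsilon$, the matrices $\Theta=\lambda N^*N-I$ and $P'/\varepsilon$ then satisfy \eqref{eq:Q}. Moreover, $E_M^*\Theta E_M=-E_M^*E_M\prec0$. This proves (iii) and the last assertion.
\end{proof}

\section{Proof of Theorem~\ref{thm:perf}}\label{sec:proof-perf}

A real plane rotation acts as a complex scalar on a vector $z$ with $z^Tz=0$. This is why the real and complex angular radii can coincide \cite[Prop.~2.4]{KMQR}. It also means that every multiplier restricts to a Hermitian form that is nonnegative on the quadric $z^Tz=0$, and hence to a nonnegative polynomial in a chart of that quadric. We show that the polynomials obtained from an LMI class behave like sums of squares at small scales. We then construct a plant whose performance inequality, at a small scale, is a polynomial that fails to be a sum of squares for every $\gamma<K$.

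\subsection{Auxiliary results}

The next two lemmas are versions of the arguments of Scheiderer \cite{Scheiderer} and Fawzi \cite{Fawzi}, and the first rests on the factorization theorem of Gouveia, Parrilo, and Thomas \cite{GPT}. We prove them in the form needed here. We use two standard facts \cite{BCR}: a surjective semialgebraic map has a semialgebraic right inverse, and a semialgebraic function on $\R^k$ is real analytic on a dense open set.

\begin{lemma}[A common space of squares]\label{lem:squares}
Let $\mathcal P$ be an LMI-representable set of real polynomials of bounded degree, each nonnegative on $\R^k$. Then there is a finite-dimensional space $\cV$ of semialgebraic functions on $\R^k$ such that every element of $\mathcal P$ is a sum of squares of elements of $\cV$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal P$ is nonempty. Write $\mathcal P=\{p_\xi:\xi\in\Sigma\}$, where $p_\xi$ is affine in $\xi$ and $\Sigma=\{\xi:L(\xi)\succeq0\}$. Restrict $\xi$ to the affine hull of $\Sigma$, and let $\xi_0$ be a relative interior point. If $L(\xi_0)y=0$, then the affine function $y^TL(\xi)y$ is nonnegative on $\Sigma$ and vanishes at $\xi_0$, so it vanishes on $\Sigma$. Hence $L(\xi)y=0$ on $\Sigma$ and on its affine hull. After removing this common kernel and appending a constant diagonal entry $1$ to $L$, we have $L(\xi_0)\succ0$, and $\Sigma$ is unchanged.

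For each $u\in\R^k$, the affine function $\xi\mapsto p_\xi(u)$ is nonnegative on $\Sigma$. Strong duality for strictly feasible semidefinite programs gives a square matrix $Y(u)$ with
\[
 p_\xi(u)=\tr\big(L(\xi)Y(u)Y(u)^T\big)\qquad\text{for all }\xi ;
\]
the appended entry accounts for a nonnegative constant term. This is a semialgebraic condition on $(u,Y)$, so $Y(u)$ can be chosen semialgebraic in $u$. For $\xi\in\Sigma$ we get $p_\xi(u)=\|L(\xi)^{1/2}Y(u)\|_F^2$. Let $\cV$ be the span of the entries of $Y$.
\end{proof}

\begin{lemma}[Passing to small scales]\label{lem:zoom}
Let $\cV$ be a finite-dimensional space of semialgebraic functions on $\R^k$, and let $p$ be a real polynomial that is not a sum of squares of polynomials. Then there are $u_0\in\R^k$ and $\varepsilon>0$ such that $u\mapsto p((u-u_0)/\varepsilon)$ is not a sum of squares of elements of $\cV$.
\end{lemma}

\begin{proof}
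Choose a ball, with center $u_0$, on which all elements of $\cV$ are analytic, and restrict $\cV$ to it. Every nonzero element then vanishes to finite order at $u_0$. Take a basis $f_1,\dots,f_m$ adapted to the filtration by this order. The lowest homogeneous Taylor terms $g_1,\dots,g_m$ of the basis elements, of degrees $d_1,\dots,d_m$, are then linearly independent. As $\varepsilon\to0$,
\[
 f_j^\varepsilon(u):=\varepsilon^{-d_j}f_j(u_0+\varepsilon u)\longrightarrow g_j(u)
\]
uniformly on the unit ball.

If the assertion fails, then for all small $\varepsilon$ there is a matrix $S^\varepsilon\succeq0$ with $p=\sum_{j,l}S^\varepsilon_{jl}f_j^\varepsilon f_l^\varepsilon$ on the unit ball. Integration over the ball gives $\int p=\tr(S^\varepsilon H^\varepsilon)$, where $H^\varepsilon_{jl}=\int f_j^\varepsilon f_l^\varepsilon$. The matrices $H^\varepsilon$ converge to the Gram matrix of the $g_j$, which is positive definite. Hence $S^\varepsilon$ stays bounded, and a subsequence converges to some $S\succeq0$. In the limit, $p=\sum_{j,l}S_{jl}g_jg_l$ is a sum of squares of polynomials, a contradiction.
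\end{proof}

\subsection{A polynomial that is not a sum of squares}

The following polynomial fails to be a sum of squares however small its negative term is. This is what turns the absence of an exact representation into an unbounded gap. We identify $\C^m$ with $\R^{2m}$.

\begin{lemma}\label{lem:polynomial}
Let $m\ge3$ and $\delta>0$. The real polynomial
\[
 p_\delta(u):=1+|u^Tu|^2+\sum_{j=2}^m|u_j|^2-\delta|u_1|^2,\qquad u\in\C^m,
\]
is not a sum of squares of real polynomials.
\end{lemma}

\begin{proof}
Suppose that $p_\delta=\sum_\nu f_\nu^2$. Each $f_\nu$ has degree at most two. Write $f_\nu=c_\nu+\ell_\nu+g_\nu$, with homogeneous parts of degrees $0$, $1$, and $2$. The terms of degree four give $\sum_\nu g_\nu^2=|u^Tu|^2$. Hence $g_\nu$ vanishes whenever $u^Tu=0$, and so does the Hermitian form $h_\nu(u):=g_\nu(u)+g_\nu(\ii u)$.

Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis. For $j\ne l$, the vectors $u=\mathbf e_j\pm\ii\mathbf e_l$ satisfy $u^Tu=0$. Adding the values of $h_\nu$ at these two vectors gives $h_\nu(\mathbf e_j)+h_\nu(\mathbf e_l)=0$. The three pairs from $\{1,2,3\}$ now give $h_\nu(\mathbf e_1)=0$.

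The part of $p_\delta$ of degree two is $\sum_\nu(\ell_\nu^2+2c_\nu g_\nu)$. Adding its values at $\mathbf e_1$ and $\ii\mathbf e_1$, we obtain
\[
 -2\delta=\sum_\nu\big(\ell_\nu(\mathbf e_1)^2+\ell_\nu(\ii\mathbf e_1)^2+2c_\nu h_\nu(\mathbf e_1)\big)\ge0,
\]
which is a contradiction.
\end{proof}

\subsection{A quadric of witness vectors}

Introduce new linear coordinates $(x,y)\in\C^n\times\C^n$ for $w=(z,v)$ by
\[
\begin{array}{lll}
 x=z, & y=\ii(e^{-\ii\alpha}v-z)/\sin\alpha\quad & \text{in the angular case},\\[1mm]
 x=z-\ii v,\quad & y=z+\ii v & \text{in the norm-bounded case}.
\end{array}
\]

\begin{lemma}\label{lem:coordinates}
These coordinates have the following properties.
\begin{enumerate}[label=(\alph*)]
\item $w^*\Pi w=\Rea x^*y$. This quantity is nonnegative on $\cW$, on the graph of every $\Delta\in\cD_\C$, and on the subspace $v=0$.
\item The subspace $y=0$ is the graph of a matrix in $\cD_\C$.
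\item If $y=0$ and $w\in\cW$, then $x^Tx=0$.
\item If $y=0$ and $x^Tx=0$, then $w$ lies on the graph of a matrix in $\cD_\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by expanding $x^*y$ and using the definitions of $\Pi$ and $\cW$. Let $\beta=\alpha$ in the angular case and $\beta=\pi/2$ in the norm-bounded case. Then $y=0$ means $v=e^{\ii\beta}z$, which gives (b). On this subspace, $x$ is a fixed nonzero multiple of $z$, the form $b$ is a nonzero multiple of $x^Tx$, and the first diagonal entry of $\Gamma(w)$ vanishes by (a). Thus $\Gamma(w)\succeq0$ forces $x^Tx=0$, which is (c).

For (d), we may assume that $z\neq0$. Since $z^Tz=0$, the vectors $z$ and $\overline z$ are orthogonal. Let $\Delta$ act as $e^{\ii\beta}$ on $z$, as $e^{-\ii\beta}$ on $\overline z$, and as the identity on their orthogonal complement. It is real and unitary, with eigenvalues in $\{e^{\ii\beta},e^{-\ii\beta},1\}$, so it belongs to $\cD_\R$.
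\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:perf}]
We first use $\cL$ to choose a point and a scale on the quadric. We then build the plant and compute the three gains.

\emph{Step 1: the point and the scale.}
Let $m=n-2\ge3$. For $x\in\C^n$, put
\[
 x_+:=x_{n-1}+\ii x_n,\qquad x':=(x_1,\dots,x_m),\qquad x_-:=-x_{n-1}+\ii x_n,
\]
so that $x^Tx=x'^Tx'-x_+x_-$. For $u\in\C^m$, let $x(u)$ be the vector with $(x_+,x',x_-)=(1,u,u^Tu)$, and let $w(u)$ be the vector with coordinates $x=x(u)$ and $y=0$. Then $x(u)^Tx(u)=0$. By Lemma~\ref{lem:coordinates}(d), the polynomials
\[
 u\mapsto w(u)^*\Theta\,w(u),\qquad\Theta\in\cL,
\]
are nonnegative. They form a linear image of $\cL$, and hence an LMI-representable set. Let $\cV$ be the space from Lemma~\ref{lem:squares}, enlarged by all real polynomials of degree at most two. Put $\delta:=\gamma^{-2}-K^{-2}>0$. By Lemmas~\ref{lem:zoom} and~\ref{lem:polynomial}, there are $u_0\in\C^m$ and $\varepsilon>0$ such that
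\begin{equation}\label{eq:not-sos}
 p_\delta\big((u-u_0)/\varepsilon\big)\quad\text{is not a sum of squares of elements of }\cV .
\end{equation}

\emph{Step 2: the plant.}
Define an invertible linear change of coordinates by
\[
 \xi_+=x_+,\qquad \xi'=\frac{x'-x_+u_0}{\varepsilon},\qquad \xi_-=\frac{x_--2u_0^Tx'+x_+u_0^Tu_0}{\varepsilon^2}.
\]
It satisfies $\xi'^T\xi'-\xi_+\xi_-=\varepsilon^{-2}x^Tx$, and it sends $x(u)$ to $(1,\tilde u,\tilde u^T\tilde u)$, where $\tilde u=(u-u_0)/\varepsilon$. Define a row vector $A$ and an invertible matrix $B$ by
\[
 Ax:=\xi'_1,\qquad Bx:=(\xi_+,\ \xi'_1/K,\ \xi'_2,\dots,\xi'_m,\ \xi_-).
\]
Then $\|AB^{-1}\|=K$, and
\begin{equation}\label{eq:restriction}
 \gamma^2\|Bx(u)\|^2-|Ax(u)|^2=\gamma^2p_\delta\big((u-u_0)/\varepsilon\big).
\end{equation}
If $x^Tx=0$, then $|\xi'_1|^2\le\sum_{j\ge2}|\xi'_j|^2+|\xi_+\xi_-|\le\|Bx\|^2-K^{-2}|\xi_1'|^2$. Consequently,
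\begin{equation}\label{eq:on-quadric}
 |Ax|<\|Bx\|\qquad\text{if }x\ne0\text{ and }x^Tx=0 .
\end{equation}
For a parameter $\kappa>0$, set
\[
 d:=Bx+\kappa(B^*)^{-1}y,\qquad e:=Ax .
\]
Expanding the square gives
\begin{equation}\label{eq:d}
 \|d\|^2=\|Bx\|^2+2\kappa\,w^*\Pi w+\kappa^2\|(B^*)^{-1}y\|^2 .
\end{equation}
By Lemma~\ref{lem:coordinates}(a), $v=0$ and $d=0$ imply $w=0$. The linear map $w\mapsto(v,d)$ is thus a bijection of $\C^{2n}$. Expressing $z$ and $e$ in terms of $(v,d)$ defines a plant $T$ as in \eqref{eq:plant}.

The subspace $d=0$ is the range of $E_M$, so \eqref{eq:d} gives
\begin{equation}\label{eq:nominal}
 E_M^*\Pi E_M\prec0 .
\end{equation}
In particular, $I+M\Delta$ is nonsingular for all $\Delta\in\cD_\C$. In the angular case, \eqref{eq:nominal} says that $W(M)$ lies in the open half-plane of arguments $(-\alpha,\pi-\alpha)$, so $M$ is admissible.

\emph{Step 3: the complex gain.}
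The solutions of the closed loop are the vectors $w$ on the graph of $\Delta$. For $\Delta\in\cD_\C$, \eqref{eq:d} and Lemma~\ref{lem:coordinates}(a) give $|e|\le K\|Bx\|\le K\|d\|$. On the graph in Lemma~\ref{lem:coordinates}(b), we have $e=AB^{-1}d$. Hence $\gamma_\C(T)=K$ for every $\kappa$.

\emph{Step 4: the real gain.}
We claim that, for all sufficiently large $\kappa$,
\begin{equation}\label{eq:real-gain}
 |e|<\|d\|\qquad\text{for all nonzero }w\in\cW .
\end{equation}
Otherwise, by \eqref{eq:d} and Lemma~\ref{lem:coordinates}(a), there are $\kappa_j\to\infty$ and unit vectors $w^{(j)}\in\cW$ whose coordinates satisfy
\[
 |Ax^{(j)}|^2\ge\|Bx^{(j)}\|^2+\kappa_j^2\|(B^*)^{-1}y^{(j)}\|^2 .
\]
A limit point is a unit vector in $\cW$ with $y=0$ and $|Ax|\ge\|Bx\|$. By Lemma~\ref{lem:coordinates}(c) it has $x^Tx=0$, contrary to \eqref{eq:on-quadric}. Fix $\kappa$ for which \eqref{eq:real-gain} holds. Since $\cW$ contains the graph of every $\Delta\in\cD_\R$, we get $\gamma_\R(T)\le1$.

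\emph{Step 5: the certified gain.}
Suppose that \eqref{eq:perf-test} holds at the level $\gamma$, for some $\Theta\in\cL$ and $\tau\ge0$. Since $w\mapsto(v,d)$ is a bijection, there is $S\succeq0$ with
\[
 \gamma^2\|d\|^2-|e|^2=\tau\,w^*\Theta w+w^*Sw\qquad\text{for all }w\in\C^{2n}.
\]
Evaluate this at $w(u)$, where $d=Bx(u)$. The left-hand side is \eqref{eq:restriction}. The first term on the right is a sum of squares of elements of $\cV$, by the choice of $\cV$. So is the second, because the entries of $w(u)$ are polynomials of degree at most two. This contradicts \eqref{eq:not-sos}. The test therefore fails at the level $\gamma$, and hence at all lower levels, so $\widehat\gamma(T;\cL)\ge\gamma$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For one real full block, robust stability and robust performance behave differently with respect to semidefinite programming. Stability is decided exactly by the fixed cone $\cQ$, for all matrices in the norm-bounded case and for all sectorial matrices with phases in $(-\pi,\pi)$ in the angular case. For blocks of size at least five, no fixed LMI class of multipliers estimates the worst-case gain within a constant factor.

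Three questions are left open. We do not know whether $\cQ$ remains lossless in the angular case when $W(M)$ meets $(-\infty,0]$. We do not know whether Theorem~\ref{thm:perf} holds for $n=2,3,4$, since Lemma~\ref{lem:polynomial} needs three variables. Finally, we have no bound on the degree in Corollary~\ref{cor:sys-stab} in terms of the order of the system. Such a bound would give a finite analogue of the bounded real lemma for real perturbations.

\begin{thebibliography}{99}

\bibitem{BRQ}
B.~Bernhardsson, A.~Rantzer, and L.~Qiu.
\newblock Real perturbation values and real quadratic forms in a complex vector space.
\newblock {\em Linear Algebra and its Applications}, 270:131--154, 1998.

\bibitem{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\newblock {\em Real Algebraic Geometry}.
\newblock Springer, Berlin, 1998.

\bibitem{FanTitsDoyle}
M.~K.~H. Fan, A.~L. Tits, and J.~C. Doyle.
\newblock Robustness in the presence of mixed parametric uncertainty and unmodeled dynamics.
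\newblock {\em IEEE Transactions on Automatic Control}, 36(1):25--38, 1991.

\bibitem{Fawzi}
H.~Fawzi.
\newblock The set of separable states has no finite semidefinite representation except in dimension $3\times2$.
\newblock {\em Communications in Mathematical Physics}, 386:1319--1335, 2021.

\bibitem{GPT}
J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas.
\newblock Lifts of convex sets and cone factorizations.
\newblock {\em Mathematics of Operations Research}, 38(2):248--264, 2013.

\bibitem{IwasakiHara}
T.~Iwasaki and S.~Hara.
\newblock Well-posedness of feedback systems: insights into exact robustness analysis and approximate computations.
\newblock {\em IEEE Transactions on Automatic Control}, 43(5):619--630, 1998.

\bibitem{Karow}
M.~Karow.
\newblock $\mu$-values and spectral value sets for linear perturbation classes defined by a scalar product.
\newblock {\em SIAM Journal on Matrix Analysis and Applications}, 32(3):845--865, 2011.

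\bibitem{KMQR}
S.~Z. Khong, X.~Mao, L.~Qiu, and A.~Ringh.
\newblock On the real angular stability radius for sectorial matrices.
\newblock {\em Preprint: arXiv:2608.30843}, 2026.

\bibitem{MegretskiRantzer}
A.~Megretski and A.~Rantzer.
\newblock System analysis via integral quadratic constraints.
\newblock {\em IEEE Transactions on Automatic Control}, 42(6):819--830, 1997.

\bibitem{Meinsma}
G.~Meinsma, Y.~Shrivastava, and M.~Fu.
\newblock A dual formulation of mixed $\mu$ and on the losslessness of $(D,G)$ scaling.
\newblock {\em IEEE Transactions on Automatic Control}, 42(7):1032--1036, 1997.

\bibitem{PackardDoyle}
A.~Packard and J.~Doyle.
\newblock The complex structured singular value.
\newblock {\em Automatica}, 29(1):71--109, 1993.

\bibitem{Parrilo}
P.~A. Parrilo.
\newblock {\em Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization}.
\newblock PhD thesis, California Institute of Technology, 2000.

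\bibitem{Qiu1995}
L.~Qiu, B.~Bernhardsson, A.~Rantzer, E.~J. Davison, P.~M. Young, and J.~C. Doyle.
\newblock A formula for computation of the real stability radius.
\newblock {\em Automatica}, 31(6):879--890, 1995.

\bibitem{Rantzer}
A.~Rantzer.
\newblock On the Kalman--Yakubovich--Popov lemma.
\newblock {\em Systems \& Control Letters}, 28(1):7--10, 1996.

\bibitem{Ringh}
A.~Ringh, X.~Mao, W.~Chen, L.~Qiu, and S.~Z. Khong.
\newblock Gain and phase type multipliers for feedback robustness.
\newblock {\em Preprint: arXiv:2203.11837}, 2022.

\bibitem{Scheiderer}
C.~Scheiderer.
\newblock Spectrahedral shadows.
\newblock {\em SIAM Journal on Applied Algebra and Geometry}, 2(1):26--44, 2018.

\bibitem{Scherer2001}
C.~W. Scherer.
\newblock LPV control and full block multipliers.
\newblock {\em Automatica}, 37(3):361--375, 2001.

\bibitem{Scherer2005}
C.~W. Scherer.
\newblock Relaxations for robust linear matrix inequality problems with verifications for exactness.
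\newblock {\em SIAM Journal on Matrix Analysis and Applications}, 27(2):365--395, 2005.

\bibitem{SchererHol}
C.~W. Scherer and C.~W.~J. Hol.
\newblock Matrix sum-of-squares relaxations for robust semi-definite programs.
\newblock {\em Mathematical Programming}, 107:189--211, 2006.

\bibitem{Wang2020}
D.~Wang, W.~Chen, S.~Z. Khong, and L.~Qiu.
\newblock On the phases of a complex matrix.
\newblock {\em Linear Algebra and its Applications}, 593:152--179, 2020.

\bibitem{Obstructions}
When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification.
\newblock {\em Preprint: arXiv:2612.42821}.

\end{thebibliography}

\appendix

\section{Realization by a stable real-rational plant}\label{app:system}

To prove Corollary~\ref{cor:sys-perf}, we interpolate the matrix from Theorem~\ref{thm:perf} at $s=\ii$ while keeping the real worst-case gain at most $1$ throughout the closed right half-plane.

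\begin{proof}[Proof of Corollary~\ref{cor:sys-perf}]
Let $T_0$ be the plant constructed in Section~\ref{sec:proof-perf}, for any $K>\gamma$. Let $\cO$ be the set of $T\in\C^{(n+1)\times2n}$ such that $|e|<\|d\|$ for every nonzero $(v,d)$ with $(z,v)\in\cW$, where $z$ and $e$ are given by \eqref{eq:plant}. This set is open, because $\cW$ is a closed cone and the unit sphere is compact. It is invariant under conjugation, and it contains $T_0$ by \eqref{eq:real-gain}. If $T\in\cO$, then taking $d=0$ shows that $E_Mv\notin\cW$ for $v\ne0$. Hence $I+M\Delta$ is nonsingular for all $\Delta\in\cD_\R$, and $\gamma_\R(T)\le1$.

We first join $T_0$ to a real matrix within $\cO$. Scale the last row of $T_0$ down to zero. Once this row is zero, \eqref{eq:nominal} is sufficient for membership in $\cO$, so $T_{12}$ can be scaled down to zero as well. The matrices $M$ that satisfy \eqref{eq:nominal} form a convex set, which contains $I$ in the angular case and $0$ in the norm-bounded case. Moving $M$ along a segment to this real matrix completes the path.

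The path and its conjugate form a continuous map $\Phi_0$ from the segment $[-\ii,\ii]$ to $\cO$, with $\Phi_0(\ii)=T_0$ and $\Phi_0(\overline\lambda)=\overline{\Phi_0(\lambda)}$. Approximate $\Phi_0$ uniformly by a matrix polynomial $\Phi$. Averaging $\Phi(\lambda)$ with $\overline{\Phi(\overline\lambda)}$ makes its coefficients real, and adding a small real polynomial of degree one gives $\Phi(\ii)=T_0$. If the approximation is close enough, then $\Phi$ maps the segment, and hence an open neighborhood $\Omega\subset\C$ of it, into $\cO$.

It remains to map the closed unit disc into $\Omega$. Put
\[
 g_k(\zeta):=\frac1{c_k}\sum_{j=0}^k\frac{(-1)^j\zeta^{2j+1}}{2j+1},\qquad c_k:=\sum_{j=0}^k\frac1{2j+1}.
\]
Then $g_k(\ii)=\ii$, and $|g_k|\le1$ on the closed disc. On its boundary,
\[
 c_k\Rea g_k(\ii e^{\ii\varphi})=-\sum_{j=0}^k\frac{\sin((2j+1)\varphi)}{2j+1}.
\]
These are the partial Fourier sums of a square wave, which are bounded uniformly in $k$ and $\varphi$. Since $c_k\to\infty$, the maximum principle shows that $\Rea g_k\to0$ uniformly on the closed disc. Thus $g_k$ maps the closed disc into $\Omega$ for large $k$. For such a $k$, define
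\[
 T(s):=\Phi\Big(g_k\Big(\frac{s-1}{s+1}\Big)\Big).
\]
Then $T\in\RH$ and $T(\ii)=T_0$, so $\widehat\gamma(T(\ii);\cL)\ge\gamma$. Moreover, $T(s)\in\cO$ for $\Rea s\ge0$ and for $s=\infty$. For every $\Delta\in\cD_\R$, the loop is therefore stable and has $\mathcal H_\infty$ norm at most $1$.
\end{proof}

\end{document}
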